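# Convolutional neural networks with correlated weights can leave their Gaussian limit at logarithmic depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The known bound on the distance between a random convolutional network with patch-wise correlated weights and its Gaussian process grows exponentially with depth. Results for independent weights suggest that only the ratio of depth to width should matter. We prove that the exponential growth is real. There are ReLU networks with $C$ channels and filters of length three, with every layer arbitrarily close to He initialization, whose total variation distance to the Gaussian limit jumps from $0$ to almost $1$ at a depth proportional to $\log C$. This is stable under perturbation of the inputs and of the prior. With seven additional layers, the output beyond this depth can approximate any mixture of centred Gaussian laws on a data set, while the Gaussian limit approximates an unrelated, prescribed kernel. Both results follow from a universality property: weakly correlated filters can make the kernel recursion imitate any smooth dynamical system.

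**Key words:** Random convolutional neural network, neural network Gaussian process, correlated weights, cutoff, Gaussian mixture.

## Introduction

A randomly initialized neural network of fixed depth becomes a Gaussian process as its width grows (Neal, 1996). This limit, the neural network Gaussian process (NNGP), also exists for convolutional neural networks (CNNs), where the width is the number $C$ of channels (Novak et al., 2019). Garriga-Alonso and van der Wilk (2021) allowed the weights inside a filter to be correlated, so that the limit keeps more spatial structure. Its kernel is still deterministic, and so cannot adapt to data.

At fixed depth the approximation is well understood. For fully connected networks, Basteri and Trevisan (2024) obtained the rate $C^{-1/2}$. Trevisan (2023), Favaro et al. (2025) and Celli and Peccati (2025) obtained $C^{-1}$ under non-degeneracy assumptions. Agazzi, Mosig García and Trevisan (2026) treated general tensor programs. For CNNs with correlated weights, Alesma (2026) proved an explicit Wasserstein bound of order $C^{-1/2}$, whose constant contains a product over the layers.

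The dependence on the depth $L$ is less clear. General bounds reach only about logarithmic depth; for instance, Celli (2026) covers $L=O((\log C)^{1/3})$ for general independent weights. Yet for critically initialized fully connected networks the relevant parameter is $L/C$ (Hanin and Nica, 2020; Roberts, Yaida and Hanin, 2022), and random limiting kernels appear when $L$ is proportional to $C$ (Li, Nica and Roy, 2022). One might therefore expect the product in Alesma's bound to be an artefact, at least for ReLU networks with weak correlations.

In this paper we show that it is not, and we determine what can replace the Gaussian limit.

- Layers arbitrarily close to He initialization can make the NNGP kernel follow any smooth map (Lemma 2.1).
- For suitable networks made of such layers, the Gaussian approximation has a cutoff at depth proportional to $\log C$, although the variances neither explode nor vanish (Theorem 2.1).
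- Past the cutoff, every mixture of centred Gaussians with finite second moment can be approximated (Theorem 2.2). No larger class is possible, and no smaller order of depth suffices.

Gaussian mixtures were previously obtained from narrow bottlenecks (Agrawal, Papamarkou and Hinkle, 2020) or from random weight variances (Lee et al., 2023). Here all hidden layers are wide and all weights are Gaussian. The randomness of the kernel is sampling noise of size $C^{-1/2}$, amplified by a chaotic kernel recursion. This differs from the "chaotic phase" of Poole et al. (2016), in which nearby inputs separate while the kernel converges to a fixed point.

The proofs borrow several ideas. Xiao et al. (2018) analysed the convolutional kernel recursion through its Fourier modes. Zhou (2020) factored long filters into short ones and used offsets to make the ReLU act linearly. Producing polynomials from difference quotients is classical in approximation theory (Pinkus, 1999). The probabilistic step belongs to the theory of randomly perturbed expanding maps (Kifer, 1988) and uses the inequality of Lasota and Yorke (1973).

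Section 1 fixes the model, and Section 2 states and proves the results.

## 1 Notation and preliminaries

### 1.1 Conventions

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $J=\mathbf 1\otimes\mathbf 1$ for the all-ones matrix, and $\lambda(A)$ for the smallest eigenvalue of $A$. Let $\mathbb R_+=(0,\infty)$ and $\mathbb T=\mathbb R/\mathbb Z$, and let $\mathbb B$ be a closed Euclidean unit ball. The $\mathcal C^2$ norm of a map is the supremum of its norm and of the operator norms of its first two derivatives.

The total variation and quadratic Wasserstein distances are $d_{\rm TV}$ and $\mathcal W_2$. For a possibly random positive semidefinite matrix $M$, we let $\mathcal N_m(M)$ be the law of $m$ vectors that, given $M$, are independent with law $\mathcal N(0,M)$.

Throughout, $0<\varepsilon\le 1/20$ and
$$n_\pm=\left(\tfrac12\pm\varepsilon\right)\log_2C,\qquad \zeta=C^{-1/2}\log C .$$
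"With high probability" means with probability tending to one as $C\to\infty$. Constants never depend on $C$ or on the number $n$ of blocks introduced below.

### 1.2 Convolutional layers

The activation is $\phi(x)=\sqrt2\max(x,0)$. Our basic layer has $F$ pixels, stride one, circular padding and patches of length three:
$$Z^{(\ell+1)}[i,q]=\sum_{j=1}^{C^{(\ell)}}\sum_{p=-1}^{1}W^{(\ell)}[i,j,p]\,\phi\big(Z^{(\ell)}[j,q+p]\big)+b^{(\ell)}[i],\qquad q\in\mathbb Z_F. \tag{1}$$
The filters $W^{(\ell)}[i,j,:]\sim\mathcal N(0,\Sigma^{(\ell)}/C^{(\ell)})$ and the biases $b^{(\ell)}[i]\sim\mathcal N(0,c_b^{(\ell)})$ are independent. In the first layer, the input $X\in\mathbb R^{C^{(0)}\times F}$ replaces $\phi(Z^{(0)})$. Hidden layers have $C$ channels and the output has $m$ channels.

An input is *normalised* if $\|X\|^2=C^{(0)}F$, and *non-constant* if its columns are not all equal.

**Definition 1.1.** A layer (1) is a *He layer* if $\Sigma=\mathrm{Id}_3/3$ and $c_b=0$ (He et al., 2015). It is an *$\varepsilon$-He layer* if $\|\Sigma-\mathrm{Id}_3/3\|\le\varepsilon$ and $0\le c_b\le\varepsilon$.

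Theorem 2.2 also uses *dense layers*, given by finitely many deterministic matrices $B_a$:
$$Z^{(\ell+1)}[i,:]=\frac1{\sqrt{C^{(\ell)}}}\sum_{j,a}w_{ija}\,B_a\,\phi\big(Z^{(\ell)}[j,:]\big)+b^{(\ell)}[i]\mathbf 1,\qquad w_{ija}\ \text{i.i.d. }\mathcal N(0,1). \tag{2}$$
These too are convolutions with correlated weights. To map $F$ pixels to $F'$ pixels, take stride $F$, zero padding $F(F'-1)$ and patch length $FF'$. Output $q$ then reads input $r$ at patch position $r+F(F'-q)$, and these positions are all distinct. In several dimensions, do this along each axis.

Our networks consist of a finite sequence of layers called the *stem*, then $n$ copies of a finite sequence called the *block*, and possibly a final sequence called the *head*. The copies have the same covariances and independent weights. The output is $Z_n$, and its NNGP is $\mathcal G_n$.

### 1.3 The kernel recursion

Fix one input, and let $V(K)=\mathbb E[\phi(g)^{\otimes2}]$ for $g\sim\mathcal N(0,K)$. The channels of the NNGP are independent centred Gaussians. A layer (1) transforms their covariance by the *kernel map*
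$$T(K)=c_bJ+\mathcal L_\Sigma V(K),\qquad \mathcal L_\Sigma N[q,q']=\sum_{p,p'}\Sigma[p,p']\,N[q+p,q'+p']. \tag{3}$$
In the first layer, $X^{\mathsf T}X/C^{(0)}$ replaces $V(K)$. For a dense layer, $N\mapsto\sum_aB_aNB_a^{\mathsf T}$ replaces $\mathcal L_\Sigma$. The kernel map of a block is the composition of those of its layers.

At finite $C$, the channels of a layer are independent centred Gaussians given the earlier layers. Their conditional covariance is a Markov chain with transition
$$\hat K\mapsto T(\hat K)+\xi(\hat K),\qquad \xi(K)=\frac1C\sum_{i=1}^C\mathcal L_\Sigma\Big(\phi(\sqrt K g_i)^{\otimes2}-V(K)\Big), \tag{4}$$
where the $g_i$ are fresh standard Gaussian vectors. The summands are centred and subexponential. Bernstein's inequality and a variance computation give
$$\mathbb P(\|\xi(K)\|>t)\le c_1e^{-c_2Ct^2}\quad(0<t\le1),\qquad \|\xi(K)-\xi(K')\|_{L^2}\le \frac{c_1\|K-K'\|}{\sqrt C}. \tag{5}$$
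The first bound is uniform on bounded sets. The second is uniform on compact sets of positive definite matrices.

In particular, suppose that a block maps a compact set $\mathcal D$ into its interior. For a chain started in $\mathcal D$ and large $C$,
$$\mathbb P(\text{the chain is outside }\mathcal D\text{ after one of the first }n\text{ blocks})\le ne^{-c_3C}. \tag{6}$$

We need two facts about $\mathcal L_\Sigma$. Decomposing $\Sigma-\lambda(\Sigma)e_0\otimes e_0$ into rank-one matrices shows that
$$\mathcal L_\Sigma N=\lambda(\Sigma)N+\sum_iA_iNA_i^{\mathsf T}\qquad\text{with circulant }A_i. \tag{7}$$
Hence a layer with positive definite $\Sigma$ preserves positive definiteness of the kernel.

Next, the He operator $\mathcal L=\mathcal L_{\mathrm{Id}_3/3}$ averages three neighbouring entries along each cyclic diagonal. It is self-adjoint, with eigenvalues $(1+2\cos(2\pi j/F))/3$. It is therefore invertible for primes $F>3$, and $\mathcal L^j$ converges geometrically to the orthogonal projection $\Pi$ onto circulant matrices.

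### 1.4 The ReLU kernel

Put $\sigma=\sqrt{K[r,r]K[s,s]}$. By Cho and Saul (2009),
$$V(K)[r,s]=\sigma f\big(K[r,s]/\sigma\big),\qquad f(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{\pi}.$$
Thus $V$ preserves the diagonal and is locally Lipschitz where the diagonal is positive. The formula defines a smooth map on all symmetric matrices with positive diagonal and off-diagonal correlations in $(-1,1)$.

Since $f(1)=f'(1)=1$ and $f''(\rho)=1/(\pi\sqrt{1-\rho^2})$, we have $f(1-\gamma)=1-\gamma+\gamma^{3/2}\kappa(\gamma)$. Here $\kappa$ is positive and continuous on $[0,2]$ and analytic at $0$, with $\kappa_0:=\kappa(0)=2\sqrt2/(3\pi)$. Define
$$Q(K)[r,s]=\tfrac12(e_r-e_s)^{\mathsf T}K(e_r-e_s).$$
With $\gamma=1-K[r,s]/\sigma$, we get
$$V(K)[r,s]=K[r,s]+\sigma\gamma^{3/2}\kappa(\gamma),\qquad \sigma\gamma=Q(K)[r,s]-\tfrac12\Big(\sqrt{K[r,r]}-\sqrt{K[s,s]}\Big)^2. \tag{8}$$

The next lemma is the convolutional form of an asymptotic of Hayou, Doucet and Rousseau (2019).

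**Lemma 1.1.** Let $F$ be prime and let $X$ be normalised and non-constant. The NNGP kernel after $\ell$ He layers satisfies $\ell^2(K^{(\ell)}-J)\to N_*:=4\kappa_0^{-2}(\mathrm{Id}-J)$.

*Proof.* The diagonal is averaged at every layer, so it converges geometrically to $1$.

Let $a_\ell$ and $b_\ell$ be the smallest and largest off-diagonal entries of $Q(K^{(\ell)})$. Since $F$ is prime, no nonzero shift fixes $X$. So every cyclic off-diagonal of $Q(X^{\mathsf T}X)$ has a positive entry. The map $V$ keeps such an entry positive, because for centred Gaussians $\phi(g_r)=\phi(g_s)$ almost surely forces $g_r=g_s$ by symmetry. The operator $\mathcal L$ commutes with $Q$ and spreads positivity along the diagonal. Hence $a_\ell>0$ for large $\ell$.

By (8), a layer subtracts $\sigma\gamma^{3/2}\kappa(\gamma)$ from each entry of $Q$ and then averages. It follows that $b_\ell$ decreases to $0$. Since $\sigma\gamma\le Q$, we also have
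$$a_{\ell+1}\ge a_\ell-(\kappa_0+o(1))a_\ell^{3/2},$$
so $\liminf\ell^2a_\ell\ge4\kappa_0^{-2}$. The last term in (8) is geometrically small, hence negligible against $a_\ell$. This gives $b_{\ell+1}\le b_\ell-(\kappa_0-o(1))b_\ell^{3/2}$, so $\limsup\ell^2b_\ell\le4\kappa_0^{-2}$. □

**Example 1.1.** Noise amplification can already be seen with one explicit filter. Let $F$ be even, and suppose that the first layer takes one value on even pixels and another on odd pixels, with covariance $\mathrm{Id}_2$. In all later layers take $c_b=0$ and
$$\Sigma=(b/2,a,b/2)^{\otimes2},\qquad a\pm b=(1\pm1/\pi)^{-1/2}.$$
On the two parity classes, $T(K)=AV(K)A$ with $A=V(\mathrm{Id}_2)^{-1/2}$. So the NNGP kernel is $\mathrm{Id}_2$ at every depth.

At finite $C$, let $\Delta_\ell$ be the difference of the two conditional variances. Its conditional mean at the next layer is $\mu\Delta_\ell$, where $\mu=a^2-b^2=(1-\pi^{-2})^{-1/2}>1$. Jensen's inequality gives
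$$\mathbb E|\Delta_L|\ge\mu^{L-2}\,\mathbb E|\Delta_2|\ge c\,\mu^L/\sqrt C .$$
The variance of the finite network therefore diverges at depth of order $\log C$. This example needs a symmetric input and strong correlations. The theorems below need neither.

## 2 Proof of the main theorems

The argument rests on three lemmas, which are proved in Sections 2.1–2.3.

**Lemma 2.1 (Universality of the kernel recursion).** Let $d\ge2$, let $h:\mathbb R_+^d\to\mathbb R_+^d$ be smooth, let $\mathcal V\subset\mathbb R_+^d$ be compact, and let $v_0\in\mathcal V$ and $\delta>0$. Let $F$ be a sufficiently large prime, and let $\mathcal X$ be any finite set of normalised non-constant inputs.

Then there are a block of $\varepsilon$-He layers, which ends with a He layer and has kernel map $T$, and a diffeomorphism $\chi$ from some $\mathbb R_+^d\times\mathbb R^{d'}$ onto an open set of symmetric $F\times F$ matrices, with the following properties.

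1. The map $\chi^{-1}\circ T\circ\chi$ is within $\delta$ of $(v,w)\mapsto(h(v),0)$ in $\mathcal C^2(\mathcal V\times\mathbb B)$.
2. For $(v,w)\in\mathcal V\times\mathbb B$, the matrix $K=\chi(v,w)$ is positive definite and has diagonal entries in $[1-\varepsilon,1+\varepsilon]$. It satisfies $v_1/2\le a^{\mathsf T}Ka\le2v_1$ for a fixed vector $a$.
3. Some stem of $\varepsilon$-He layers carries every $X\in\mathcal X$ to an NNGP kernel whose $\chi$-coordinates are within $\delta$ of $(v_0,0)$.

**Lemma 2.2 (Amplification of sampling noise).** Let $0<\delta\le\varepsilon/2$. Consider a block of layers (1) with positive definite filter covariances, whose last operator $\mathcal L_\Sigma$ is invertible. Let $\mathcal D$ be a compact set of positive definite matrices that a smooth chart of the space of symmetric matrices identifies with $\mathbb T\times\mathbb B$. Suppose that in this chart
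$$T(\vartheta,y)=(2\vartheta,0)+e(\vartheta,y),\qquad\|e\|_{\mathcal C^2}\le\delta. \tag{9}$$
Let $\hat K_n$ be the chain (4) after $n$ blocks, with $\hat K_0\in\mathcal D$. The following hold as $C\to\infty$, uniformly in $n$ and in the starting point.

1. If $n\le n_-$, $K_0\in\mathcal D$ and $\|\hat K_0-K_0\|=O(\zeta)$, then $\hat K_n-T^n(K_0)\to0$ in probability.
2. If $n_+\le n\le e^{\sqrt C}$, there is a random $\tilde\vartheta\in\mathbb T$, with density between $1-3\delta$ and $1+3\delta$, such that $\vartheta(\hat K_n)-\tilde\vartheta\to0$ in probability.

**Lemma 2.3 (Reading a kernel).** Let $\mathcal S$ be a compact set of positive semidefinite matrices, let $\Psi:\mathcal S\to\mathbb R^k$ be continuous, and let $\eta>0$. There are two dense layers and a matrix $H$ with the following property. If the layer preceding them has covariance $K\in\mathcal S$, then each channel $z$ of the second layer satisfies
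$$\mathbb E\|H\phi(z)-\Psi(K)\|^2\le\eta .$$
This holds in the NNGP and, uniformly in $K$, for all large $C$. Moreover, one pixel of the second layer does not depend on the input and has NNGP variance $1$.

We can now state the two main results.

**Theorem 2.1 (Cutoff at logarithmic depth).** Let $F$ be a prime that is sufficiently large in terms of $\varepsilon$, and let $\mathcal X$ be any finite set of normalised non-constant inputs. There are a stem and a block, made of $\varepsilon$-He layers and independent of $C$, such that the following hold for every $X\in\mathcal X$ and every fixed $m$.

1. The kernels of $\mathcal G_n(X)$, $n\ge0$, lie in a compact set of positive definite matrices with diagonal entries in $[1-\varepsilon,1+\varepsilon]$.
2. $\displaystyle\lim_{C\to\infty}\ \max_{n\le n_-}d_{\rm TV}\big(Z_n(X),\mathcal G_n(X)\big)=0.$
3. $\displaystyle\liminf_{C\to\infty}\ \min_{n_+\le n\le e^{\sqrt C}}d_{\rm TV}\big(Z_n(X),\mathcal G_n(X)\big)\ge1-\varepsilon.$

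These conclusions persist under all sufficiently small changes of the inputs and of the finitely many parameters $(\Sigma,c_b)$.

**Theorem 2.2 (Every Gaussian mixture occurs).** Let $\mathcal X=\{X_1,\dots,X_k\}$ be inputs of any common shape, with distinct matrices $X_\alpha^{\mathsf T}X_\alpha$. Let $M_0$ and $M$ be positive semidefinite $k\times k$ matrices, where $M_0$ is deterministic and $M$ is random with $\mathbb E\operatorname{tr}M<\infty$.

There are a stem of four dense layers, a block of $\varepsilon$-He layers acting along the rows of a $2\times F$ image, a head of three dense layers with one output pixel, and a constant $c>0$, all independent of $C$, such that for all large $C$ and all $m$,
$$\begin{aligned}
\mathcal W_2\big(\mathcal G_n(\mathcal X),\mathcal N_m(M_0)\big)&\le\varepsilon\sqrt m&&\text{for all }n,\\
\mathcal W_2\big(Z_n(\mathcal X),\mathcal N_m(M_0)\big)&\le\varepsilon\sqrt m&&\text{for }n\le n_-,\\
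\mathcal W_2\big(Z_n(\mathcal X),\mathcal N_m(M)\big)&\le\varepsilon\sqrt m&&\text{for }n_+\le n\le cC.
\end{aligned}$$

**Remark 2.1 (Optimality).** Conditioning on the last hidden layer shows that every network in this model has an output law of the form $\mathcal N_m(M)$. Up to closure, the class in Theorem 2.2 is therefore the largest possible. It contains the finite-variance marginals of Student-$t$ processes and of centred deep Gaussian processes.

The order $\log C$ is also optimal. Run the induction of Alesma (2026, Theorem 2.1), but bound $\|\sqrt A-\sqrt B\|^2$ by the trace norm of $A-B$ (Powers and Størmer, 1970). For any network built from finitely many layer types, this gives $\mathcal W_2\le c^LC^{-1/4}\sqrt m$, which tends to zero when $L=o(\log C)$.

**Remark 2.2 (Correlations are necessary).** Suppose that every $\Sigma^{(\ell)}$ is diagonal. Divide the entries of $\hat K^{(\ell)}-K^{(\ell)}$ by $\sqrt{K^{(\ell)}[r,r]K^{(\ell)}[s,s]}$. Let $a_\ell$ be the largest resulting error on the diagonal, and $b_\ell$ the largest overall. Both partial derivatives of $(\sigma,x)\mapsto\sigma f(x/\sigma)$ lie in $[0,1]$. By Cauchy–Schwarz and (5), with high probability and while $a_\ell\le1$,
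$$a_{\ell+1}\le a_\ell+O(\zeta),\qquad b_{\ell+1}\le b_\ell+a_\ell+O(\zeta).$$
So $b_L=O(L^2\zeta)$. With independent weights, conclusion 1 of Theorem 2.1 therefore forces $d_{\rm TV}\to0$ for all $L\le C^{1/5}$.

**Corollary 2.1.** If a bound $\mathcal W_2(Z_n(X),\mathcal G_n(X))\le A(n)C^{-s}$ with $s>0$ holds for the network of Theorem 2.1, then $A(n)$ grows at least exponentially in $n$.

*Proof of Theorem 2.1 and Corollary 2.1.* **Construction.** For $R\ge2$, parametrise an annulus $\mathcal V\subset\mathbb R_+^2$ by
$$(\log v_1,\log v_2)=(R+y_1)(\cos2\pi\vartheta,\sin2\pi\vartheta),\qquad|y_1|\le1 .$$
Let $h$ be a smooth self-map of $\mathbb R_+^2$ that equals $(\vartheta,y_1)\mapsto(2\vartheta,0)$ near $\mathcal V$. Fix $\delta\le\varepsilon/2$. Apply Lemma 2.1 with $v_0$ on the central circle and with a sufficiently small tolerance. Then (9) holds with $\delta/2$ in place of $\delta$, on the set $\mathcal D$ where $y=(y_1,w)\in\mathbb B$. The stem lands in the interior of $\mathcal D$.

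Small changes of the inputs and parameters preserve this last property and the hypotheses of Lemma 2.2. We use nothing else about the layers, so the persistence claim will follow.

**Before the cutoff.** Conclusion 1 holds because $T(\mathcal D)\subset\mathcal D$.

In the stem, a pixel of NNGP variance zero vanishes identically and can be ignored. On the other pixels $V$ is locally Lipschitz. By (5), the conditional covariance after the stem is within $O(\zeta)$ of the NNGP kernel with high probability. Lemma 2.2(1) now gives conclusion 2, since $K\mapsto\mathcal N_m(K)$ is uniformly continuous in total variation on $\mathcal D$.

**After the cutoff.** Let $S$ be the inner product of the vector $a$ from Lemma 2.1 with the first output channel. Below, $g$ denotes a standard normal variable. Under the NNGP, $\log S^2=s_n+\log g^2$ for a constant $s_n$. Under the finite network, on the event $\hat K_n\in\mathcal D$,
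$$\big|\log S^2-R\cos2\pi\vartheta(\hat K_n)-\log g^2\big|\le2 .$$
Choose $t$ with $\mathbb P(|\log g^2|>t)\le\varepsilon/3$. The event $\{|\log S^2-s_n|\le t\}$ has probability at least $1-\varepsilon/3$ under the NNGP. By (6) and Lemma 2.2(2), its probability under the finite network is at most
$$\frac\varepsilon3+2\sup_{s\in\mathbb R}\mathbb P\big(|R\cos2\pi U-s|\le2t+3\big)+o(1),$$
where $U$ is uniform on $\mathbb T$. The middle term is below $\varepsilon/3$ if $R$ was chosen large enough in terms of $\varepsilon$. This proves conclusion 3.

**The corollary.** The event just used says that $S$ lies in a union of two intervals, and the density of $S$ under the NNGP is bounded uniformly in $n$. Hence $\mathcal W_2$ is bounded below by a positive constant when $n_+\le n\le e^{\sqrt C}$ and $C$ is large. Taking $C=2^n$ gives $A(n)\ge c\,2^{sn}$ for large $n$. □

*Proof of Theorem 2.2.* The top row will produce a random angle shared by all inputs, and the bottom row will remember which input was given.

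**The target.** The law of $\sqrt M$ is that of a square-integrable function of a uniform $U\in\mathbb T$. By density in $L^2$, there is a continuous function $\psi$ on $\mathbb T$, with values in the symmetric matrices and equal to $\sqrt{M_0}$ near $0$, such that $\mathcal W_2(\psi(U),\sqrt M)\le\varepsilon/4$. Choose $\delta\le\varepsilon/2$ so that $\psi=\sqrt{M_0}$ on $[-3\delta,3\delta]$ and $2\|\psi\|_\infty\sqrt{3\delta}\le\varepsilon/4$.

**The block.** Repeat the previous construction with $k$ disjoint closed discs added to $\mathcal V$ outside the annulus, and let $h$ send a neighbourhood of each disc to its centre. Besides $\mathcal D$, we obtain disjoint compact sets $\mathcal M_1,\dots,\mathcal M_k$ of kernels, each mapped by $T$ into its own interior.

There is a point $K_*=(\vartheta_*,0)$ whose whole orbit satisfies $|\vartheta|\le2\delta$. To see this, lift the angle to $\mathbb R$. By (9), a lifted angle above $2\delta$ stays above $2\delta$, and likewise below $-2\delta$. The initial angles in $[-2\delta,2\delta]$ that escape upwards and those that escape downwards form disjoint relatively open sets, each containing an endpoint. They cannot cover the interval.

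**The stem.** The first layer is (2) with the single matrix $B=\mathrm{Id}$ and no bias. It produces the distinct kernels $X_\alpha^{\mathsf T}X_\alpha/C^{(0)}$. Apply Lemma 2.3 to this finite set, with $\Psi$ taking the value $\sqrt{K_\alpha}$ for an interior point $K_\alpha$ of $\mathcal M_\alpha$.

The fourth layer has no bias and creates two rows. The top row reads only the input-independent pixel, through the columns of $\sqrt{K_*}$. It is the same for every input, and its conditional covariance is $K_*+O(\zeta)$ with high probability.

For the bottom row, let $B_a\phi(z)$ be the $a$-th column of the matrix $A=H\phi(z)$. Its NNGP kernel $\mathbb E[AA^{\mathsf T}]$ lies in the interior of $\mathcal M_\alpha$ if $\eta$ is small. By the law of large numbers, so does its conditional covariance, with high probability.

Each row then follows the chain (4). With high probability the top row stays in $\mathcal D$ and, for input $X_\alpha$, the bottom row stays in $\mathcal M_\alpha$. Let $\vartheta_n$ be the angle of the top row after $n$ blocks, set to $0$ if this event fails. It does not depend on $\alpha$.

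**The head.** Apply Lemma 2.3 with $\eta=\varepsilon^2/(16k)$ to the compact set of kernels whose top diagonal block lies in $\mathcal D$ and whose bottom diagonal block lies in some $\mathcal M_\alpha$. Take $\Psi=\psi(\vartheta)e_\alpha$. If $z_j^\alpha$ are the resulting channels for input $X_\alpha$, define the last layer and a comparison variable by
$$Z_n[i,\alpha]=\frac1{\sqrt C}\sum_j\langle w_{ij},H\phi(z_j^\alpha)\rangle,\qquad Z'[i,\alpha]=\frac1{\sqrt C}\sum_j\langle w_{ij},\psi(\vartheta_n)e_\alpha\rangle,$$
with independent $w_{ij}\sim\mathcal N(0,\mathrm{Id}_k)$. Then
$$\mathbb E\|Z_n-Z'\|^2=m\sum_\alpha\mathbb E\|H\phi(z_1^\alpha)-\psi(\vartheta_n)e_\alpha\|^2\le m\Big(\frac{\varepsilon^2}{16}+o(1)\Big). \tag{10}$$
The $o(1)$ accounts for the event that a row is outside its set. By (5) and (6), this event has probability at most $(n+1)e^{-c_4C}$. Fourth moments of the channels are at most $c_5^{\,n+1}$, since one layer increases $1+\mathbb E(\operatorname{tr}\hat K)^2$ by at most a constant factor. By Cauchy–Schwarz, the contribution vanishes for $n\le cC$ if $c$ is small.

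The rows of $Z'$ are $\psi(\vartheta_n)$ applied to independent standard Gaussian vectors. For $n\le n_-$, Lemma 2.2(1) gives $\psi(\vartheta_n)=\sqrt{M_0}$ with high probability. For $n_+\le n\le cC$, Lemma 2.2(2) gives
$$\mathcal W_2\big(\psi(\vartheta_n),\sqrt M\big)\le2\|\psi\|_\infty\sqrt{3\delta}+\varepsilon/4+o(1)\le\varepsilon/2+o(1).$$
Together with (10), this proves the last two bounds of the theorem.

Finally, a channel of $\mathcal G_n(\mathcal X)$ is an isonormal Gaussian process on $L^2(\mathbb P;\mathbb R^k)$, evaluated at the vectors $H\phi(z^\alpha)$. By the choice of $K_*$, these are within $\sqrt\eta$ of the constant vectors $\sqrt{M_0}e_\alpha$ for every $n$. Evaluating the same process at these constant vectors gives a coupling that proves the first bound. □

### 2.1 Proof of Lemma 2.1

We work near the kernel $J$ and use Fourier coefficients of the kernel as registers. Parts 1 and 2 show that layers can carry out two kinds of instruction on these registers. Part 3 shows that these instructions compute every smooth map, and Part 4 assembles the block.

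**Setting.** Let $F>3$ be prime. Write $K=J+\beta N$ with $\beta>0$ small. We use only $\varepsilon$-He layers with $c_b=1-\mathbf 1^{\mathsf T}\Sigma\mathbf 1$, and call them *admissible*.

Let $\mathcal O$ be the open set of symmetric $N$ for which $Q(N)$ is positive off the diagonal. Let $\mathcal O_+$ consist of those $N\in\mathcal O$ whose quadratic form is nonnegative on $\mathbf 1^\perp$. Put $Y(N)=Q(N)^{3/2}$, taken entrywise. By (8), an admissible layer acts as
$$N\mapsto\mathcal L_\Sigma\Big(N+\kappa_0\sqrt\beta\,Y(N)+O(\beta^{3/2})\Big), \tag{11}$$
where the error bound holds in $\mathcal C^3$ on compact subsets of $\mathcal O$.

Let $\Phi$ be smooth near a compact set $\mathcal S\subset\mathcal O$. Call $\Phi$ *realisable on $\mathcal S$* if, for each $\delta'>0$, there is a neighbourhood $U$ of $\mathcal S$ such that for all small $\beta$, some finite sequence of admissible layers is within $\delta'$ of $\Phi$ in $\mathcal C^2(U)$, in the variable $N$.

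If realisable maps converge on $\mathcal S$, with two derivatives, to a map that is smooth near $\mathcal S$, then the limit is realisable. If $\Phi_1$ is realisable on $\mathcal S$ and $\Phi_2$ on $\Phi_1(\mathcal S)$, then $\Phi_2\circ\Phi_1$ is realisable on $\mathcal S$. Indeed, fix the tolerance and neighbourhood for $\Phi_2$ first, and then approximate $\Phi_1$ well enough.

For a frequency $j\in\mathbb Z_F$, identified with $-j$, let $E_j[r,s]=\cos(2\pi j(r-s)/F)$. These matrices form an orthogonal basis of the symmetric circulants. Let $P_j$ be the orthogonal projection onto $E_j$, and let $P_\Omega=\sum_{j\in\Omega}P_j$.

**Part 1: rescaling.** *For any numbers $s_j\ge0$, the map $\sum_{j\ne0}s_jP_j$ is realisable on every compact subset of $\mathcal O_+$.*

By (7), admissible operators $\mathcal L_\Sigma$ preserve $\mathcal O_+$. By (11), their finite products are realisable, and hence so are limits of such products. One such limit is $\Pi$.

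The operator $\mathcal L_\Sigma$ multiplies $E_j$ by $S(2\pi j/F)$, where
$$S(x)=\sum_{p,p'}\Sigma[p,p']\cos\big((p-p')x\big).$$
Every cosine polynomial $S$ of degree at most two that is close enough to $1$ and has $S(0)\le1$ comes from an admissible Toeplitz matrix $\Sigma$.

For small $r$, the polynomial $1\pm r^nz^n$ is a product of real factors $q(z)=1+O(r)$ of degree at most two. Each factor gives an admissible multiplier $|q(e^{ix})|^2/q(1)^2$. Moreover, for $t>0$,
$$\left(\frac{|1\pm r^ne^{inx}|^2}{(1\pm r^n)^2}\right)^{\lfloor t/(2r^n)\rfloor}\longrightarrow e^{\pm t(\cos nx-1)}\qquad(r\to0).$$
The functions $\cos nx-1$ span the even functions on $\frac{2\pi}F\mathbb Z_F$ that vanish at $0$. Constant multipliers slightly below $1$ are also admissible. After applying $\Pi$, we can therefore realise every positive even multiplier whose value at $0$ is at most $1$. A further limit proves the claim.

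**Part 2: appending.** *Let $\Omega\ne\emptyset$ and $\Omega'$ be disjoint sets of nonzero frequencies. The map*
$$N\mapsto P_\Omega N+P_{\Omega'}Y(P_\Omega N) \tag{12}$$
*is realisable on every compact $\mathcal S\subset\mathcal O_+$ on which the coefficients of $E_j$, $j\in\Omega$, are positive.*

Let $N=\sum_{j\in\Omega}u_jE_j$ with all $u_j>0$, and put $t=\sum u_j$. Since $F$ is prime, $N\in\mathcal O_+$. Entrywise, we have
$$Y(N)=t^{3/2}(1-N/t)^{3/2}.$$
The Taylor coefficients of $(1-z)^{3/2}$ of order at least two are positive and summable, and $\Omega$ generates $\mathbb Z_F$. Hence $Y(N)$ has a strictly positive coefficient at every nonzero frequency outside $\Omega$.

Let $\Phi_\tau$ be the flow of the vector field $Y$. It preserves circulants. By the positivity just shown, $\Phi_\tau(P_\Omega\mathcal S)\subset\mathcal O_+$ for small $\tau>0$.

We claim that $\Phi_\tau\circ\Pi$ is realisable on $P_\Omega\mathcal S$. Put $\nu=\kappa_0\sqrt\beta$ and apply $\lfloor\tau/\nu\rfloor$ He layers:
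$$N_{i+1}=\mathcal L\big(N_i+\nu Y(N_i)+O(\nu^3)\big).$$
The operator $\mathcal L$ has norm one and fixes circulants. So if $\tau$ is small and $N_0$ is near $P_\Omega\mathcal S$, the iterates stay in a compact subset of $\mathcal O$. Each step has first derivative of norm at most $1+O(\nu)$, and second and third derivatives of size $O(\nu)$. The composition is therefore bounded in $\mathcal C^3$, uniformly in $\beta$.

For some $\rho<1$, we have $N_i-\Pi N_i=O(\rho^i+\nu)$. Hence
$$\Pi N_{i+1}=\Pi N_i+\nu Y(\Pi N_i)+O(\nu\rho^i+\nu^2).$$
This is an Euler scheme with total error $O(\nu)$, so the composition converges uniformly to $\Phi_\tau\circ\Pi$. The $\mathcal C^3$ bound upgrades this to $\mathcal C^2$ convergence, which proves the claim.

By Part 1, the map $(P_\Omega+\tau^{-1}P_{\Omega'})\circ\Phi_\tau\circ P_\Omega$ is realisable on $\mathcal S$. As $\tau\to0$, it converges to (12) with two derivatives.

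**Part 3: programs.** We first study an idealised machine. Its *registers* form a finite nonempty set $\Omega$ of nonzero points of $\mathbb Z^2$, with $\omega$ and $-\omega$ identified. They hold values $u\in\mathbb R_+^\Omega$. A nonzero point outside $\Omega$ is *free*. Put
$$Q_u(\theta)=\sum_{\omega\in\Omega}u_\omega\big(1-\cos(\omega\cdot\theta)\big),$$
and normalise all integrals over angles to have mass one. There are two instructions:

- (R) Multiply a register by a positive constant, or delete it.
- (A) At a free point $\eta$ of the lattice generated by $\Omega$, append the value $\int Q_u(\theta)^{3/2}\cos(\eta\cdot\theta)\,d\theta$.

The value in (A) is positive, by the series argument of Part 2. We will also use the following bound, valid for every real $a$ and every multi-index $\mathbf i$, locally uniformly in $u$ and wherever $Q_u>0$:
$$|\partial_u^{\mathbf i}Q_u^a|\le c\,Q_u^a. \tag{13}$$
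It holds because $0\le\partial Q_u/\partial u_\omega\le Q_u/u_\omega$. Its constant is unchanged if the terms of $Q_u$ are multiplied by nonnegative weights. It shows that the instructions are smooth, and it justifies differentiating each limit below by dominated convergence.

A *program* is a finite sequence of instructions. A smooth map $\mathbb R_+^\Omega\to\mathbb R_+^{\Omega'}$ is *computable* if it is a limit of programs in $\mathcal C^2$ on compact sets. Compositions and smooth positive limits of computable maps are computable.

Place the inputs $v_1,\dots,v_d$ at the registers $\Omega_0=\{\omega_1,\dots,\omega_d\}$, where $\omega_1=(1,0)$ and $\omega_a=(a-2,1)$ for $a\ge2$. We prove that *every smooth $h:\mathbb R_+^{\Omega_0}\to\mathbb R_+^{\Omega_0}$ is computable.*

*Step 1: operations on two registers.* Let non-parallel registers $\omega,\omega'$ hold $x,y$, and suppose that $k\omega+l\omega'$ is free. Multiply all other registers by $\tau$, apply (A), undo the multiplication, and let $\tau\to0$. The pair $(\omega\cdot\theta,\omega'\cdot\theta)$ is uniform on the torus, so this appends
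$$\psi_{k,l}(x,y)=\iint q^{3/2}\cos ks\,\cos lt\,ds\,dt,\qquad q=x(1-\cos s)+y(1-\cos t).$$
Jacobi's integration by parts formula reads
$$\int G(\cos t)\cos lt\,dt=\frac1{(2l-1)!!}\int G^{(l)}(\cos t)\sin^{2l}t\,dt .$$
It gives
$$\psi_{k,1}=-\frac{3y}2\iint q^{1/2}\cos ks\,\sin^2t,\qquad\psi_{1,3}=\frac{y^3}{40}\iint q^{-3/2}\cos s\,\sin^6t .$$
The Fourier coefficients of $\sqrt{1-\cos s}$ at $k\ne0$ are $-2\sqrt2/(\pi(4k^2-1))<0$. Hence
$$\tau^{-1}\psi_{k,1}(x,\tau y)\to a_k\,y\sqrt x\qquad\text{with }a_k>0 .$$
In $\tau^{-2}\psi_{1,3}(x,\tau y)$, substitute $s=\sqrt\tau s'$ and dominate using $1-\cos s\ge2s^2/\pi^2$ on $[-\pi,\pi]$. The limit is a positive multiple of
$$y^3\int\!\!\int_{\mathbb R}\Big(\tfrac12xs'^2+y(1-\cos t)\Big)^{-3/2}ds'\,\sin^6t\,dt=c\,\frac{y^2}{\sqrt x}.$$
So, whenever the target point is free, we can append
$$y\sqrt x\ \text{ at }\omega'+k\omega\ \ (k\ne0),\qquad y^2/\sqrt x\ \text{ at }\omega+3\omega',\qquad\psi_{1,1}(x,y)\ \text{ at }\omega+\omega'. \tag{14}$$

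*Step 2: a class of functions.* Let $\mathcal A$ be the set of smooth positive functions $g(v)$ with the following property. For every $\Omega\supseteq\Omega_0$ and every free $\eta$ off the horizontal axis, the map that appends $g(v)$ at $\eta$ and keeps all other registers is computable.

Let $g,g'\in\mathcal A$ and $l\in\{1,3\}$. Choose $\omega'$ with a very large second coordinate and not parallel to $\eta$. Put $g'$ at $\omega'$ and $g$ at $\omega=\eta-l\omega'$, apply (14), and delete $\omega$ and $\omega'$. This shows that
$$g'\sqrt g,\quad g'^2/\sqrt g,\quad\psi_{1,1}(g,g')\ \in\mathcal A. \tag{15}$$

Next, let a register $\omega'$ off the horizontal axis hold $y$. Choose the sign of $\eta$ so that the second coordinates $b$ of $\omega'$ and $b'$ of $\eta$ differ. For large $M$, follow the path
$$\omega'\to(M,b)\to(M,b')\to\eta,$$
using the first operation in (14) with $\omega=\omega_1,\omega_2,\omega_1$ in turn. This appends $\mu y$ at $\eta$, where $\mu=v_1\sqrt{v_2}$. Therefore
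$$\mu v_a\in\mathcal A\quad(a\ge2),\qquad\mu g\in\mathcal A\quad(g\in\mathcal A). \tag{16}$$

*Step 3: $\mathcal A$ contains every smooth positive function.* By (16), there is some $g\in\mathcal A$. Multiplying it six times by $\sqrt g$ gives $g^4\in\mathcal A$, and then $1=g^2/\sqrt{g^4}\in\mathcal A$.

By (15), the set $\log\mathcal A$ is now closed under addition and under multiplication by $\pm\frac12$. It is also closed under limits and contains the constants. So it is a real vector space. By (16), it contains $\log\mu$ and every $\log v_a$.

It is also closed under composition with $\varphi(z)=\log\psi_{1,1}(e^z,1)$. By symmetry, homogeneity and Step 1, we have $\psi_{1,1}(x,1)\sim a_1x$ as $x\to0$ and $\psi_{1,1}(x,1)\sim a_1\sqrt x$ as $x\to\infty$. So $\varphi''(z_0)\ne0$ for some $z_0$. For $z\in\log\mathcal A$, we get
$$z^2=\lim_{\tau\to0}\frac{\varphi(z_0+\tau z)+\varphi(z_0-\tau z)-2\varphi(z_0)}{\tau^2\varphi''(z_0)}\in\log\mathcal A .$$
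Thus $\log\mathcal A$ contains all polynomials in $\log v_1,\dots,\log v_d$. These are dense in $\mathcal C^2$ on compact sets, so it contains every smooth function.

*Step 4: writing the output.* Choose points $\eta_a$, not parallel to $\omega_a$, with large and widely separated positive second coordinates. Append $h_a(v)$ at $\eta_a$ and $1$ at $\omega_a-\eta_a$. Delete the inputs, use (14) to append $h_a(v)\sqrt1$ at $\omega_a$, and delete the rest. This computes $h$.

**Part 4: the block.** Fix a program that is within $\delta/3$ of $h$ in $\mathcal C^2(\mathcal V)$. Send $(k,l)\in\mathbb Z^2$ to the frequency $k+\lfloor\sqrt F\rfloor l\in\mathbb Z_F$. Each fixed nonzero point has a nonzero image for large $F$. Hence the finitely many registers of the program become distinct nonzero frequencies. By Weyl's criterion, the points
$$\theta_r=\frac{2\pi r}F\big(1,\lfloor\sqrt F\rfloor\big),\qquad r\in\mathbb Z_F,$$
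equidistribute on the torus as $F\to\infty$.

Represent the register values $u$ by the matrix $N_u=\sum u_\omega E_\omega$. Part 1 carries out (R). The map (12) appends at $\eta$ the coefficient
$$\frac2F\sum_{r\in\mathbb Z_F}Q_u(\theta_r)^{3/2}\cos(\eta\cdot\theta_r).$$
By (13), the $u$-derivatives of $Q_u(\theta)^{3/2}$ are jointly continuous in $(u,\theta)$. So half of this coefficient converges to the value in (A), in $\mathcal C^2$ on compact sets. For every large prime $F$, the program run on $\mathbb Z_F$ therefore gives a map $h_F$ within $2\delta/3$ of $h$ in $\mathcal C^2(\mathcal V)$. Fix such an $F$.

Let $\operatorname{pr}N\in\mathbb R^d$ be the vector of coefficients of $N$ at $\Omega_0$. Let $\Omega'$ consist of all other nonzero frequencies, and put
$$\Gamma(v)=N_v+P_{\Omega'}Y(N_v).$$
Then $\operatorname{pr}\Gamma(v)=v$. By Part 2, $\Gamma(v)$ is positive definite on $\mathbf 1^\perp$. Identify $\ker\operatorname{pr}$ with $\mathbb R^{d'}$ and define
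$$\chi(v,w)=J+\beta\big(\Gamma(v)+r_0w\big).$$

Choose $r_0>0$ so small that, on $\mathcal V\times\mathbb B$, the matrix $N=\Gamma(v)+r_0w$ is positive definite on $\mathbf 1^\perp$ and satisfies $v_1/2\le a_0^{\mathsf T}Na_0\le2v_1$. Here $a_0[r]=(2/F)\cos(2\pi r/F)$, so that $a_0^{\mathsf T}\Gamma(v)a_0=v_1$ and $a_0\perp\mathbf 1$. Property 2 then holds for small $\beta$, with $a=a_0/\sqrt\beta$.

The map $N\mapsto\Gamma(h_F(\operatorname{pr}N))$ is realisable on this compact set of matrices $N$. It consists of $P_{\Omega_0}$, the program, and one more map (12). In the coordinates $(v,w)$, which do not involve $\beta$, it is exactly $(v,w)\mapsto(h_F(v),0)$. Adding a final He layer does not change the limit, because $\mathcal L$ fixes circulants. This proves property 1 for small $\beta$.

For property 3, begin with $\lfloor\beta^{-1/2}\rfloor$ He layers. By Lemma 1.1, the resulting $N$ tends to $N_*$ as $\beta\to0$, for each $X\in\mathcal X$. We have $N_*\in\mathcal O_+$ and $\operatorname{pr}N_*\in\mathbb R_+^d$. Choose a positive diagonal matrix $D$ with $D\operatorname{pr}N_*=v_0$. Complete the stem with layers that approximate the map $N\mapsto\Gamma(D\operatorname{pr}N)$, which is realisable on $\{N_*\}$. □

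### 2.2 Proof of Lemma 2.2

We work in the chart, with the angle lifted to $\mathbb R$. There $T$ is $(2+\delta)$-Lipschitz, and $\delta\le\varepsilon/2$ gives
$$2^{1-\varepsilon}\le2-2\delta<2+\delta\le2^{1+\varepsilon}. \tag{17}$$
Write $\hat x_j$ for the coordinates of $\hat K_j$. Inside a block, the deterministic kernels starting from $\mathcal D$ range over compact sets of positive definite matrices, near which all layer maps are smooth. By (5), with high probability every layer in the first $O(\log C)$ blocks has noise at most $\zeta$. On this event,
$$\hat x_j=T(\hat x_{j-1})+O(\zeta). \tag{18}$$

**Part 1: before the cutoff.** For $n\le n_-$, the distance to the deterministic orbit is
$$O\big(\zeta(2+\delta)^n\big)=O\big(C^{-\varepsilon/2}\log C\big).$$
This proves the first statement.

For the second statement, (6) and the Markov property let us restart the chain $n_0=\lfloor n_+\rfloor$ blocks before the end. So it suffices to treat $n=n_0$, uniformly over deterministic starting points $x_0\in\mathcal D$.

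**Part 2: making the noise independent.** Put $n_1=n_0-\lfloor n_-\rfloor\le2\varepsilon\log_2C+1$. During the first $n_1$ blocks, (17) and (18) keep the chain within $C^{-0.39}$ of the deterministic orbit of $x_0$.

In each of these layers, replace the noise $\xi(\hat K)$ by the noise $\xi(K)$ evaluated on the deterministic orbit, with the same Gaussian vectors. By (5), Chebyshev's inequality and a union bound, all these changes are at most $C^{-0.8}$ with high probability. A Taylor expansion within each block then gives
$$\hat x_j=T(\hat x_{j-1})+\Xi_j+O(C^{-0.8}),\qquad j\le n_1 .$$
Here $\Xi_j$ is a deterministic linear combination of the replaced noises of block $j$, with derivatives along the deterministic orbit as coefficients. In particular, the $\Xi_j$ are independent.

The vector $\Xi_1$ is an average of $C$ i.i.d. centred vectors with uniformly bounded third moments. Their covariance is nondegenerate. Indeed, the last layer contributes an independent term that is an invertible linear image of $\phi(g)^{\otimes2}-V(K)$, with $g\sim\mathcal N(0,K)$ and $K$ positive definite. The support of $\phi(g)$ is the whole nonnegative orthant, on which no nonzero quadratic form is constant. By compactness, $\operatorname{Cov}(\Xi_1)\succeq s^2\,\mathrm{Id}/C$ for some $s>0$ independent of $x_0$.

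Smooth a Lipschitz test function at scale $t$ and apply Lindeberg's replacement argument. This bounds the $1$-Wasserstein distance from $\sqrt C\,\Xi_1$ to the Gaussian with the same covariance by $O(t+t^{-2}C^{-1/2})$. Take $t=C^{-1/6}$. On an enlarged probability space we then have, with high probability,
$$\Xi_1=\Xi_1'+sC^{-1/2}g_0\,(1,0)+O(C^{-0.6}),$$
where $\Xi_1'$ is Gaussian, $g_0$ is standard normal, and $g_0,\Xi_1',\Xi_2,\dots$ are independent.

Set $\Xi_j=0$ for $j>n_1$, and define
$$\tilde x_1=T(x_0)+\Xi_1'+sC^{-1/2}g_0\,(1,0),\qquad\tilde x_j=T(\tilde x_{j-1})+\Xi_j .$$
With high probability, $\Xi_1',\Xi_2,\dots$ all have norm at most $1/2$. On this event, which is independent of $g_0$, the sequence stays in $\mathbb R\times\mathbb B$ for every value of $g_0$. Since $(1+\varepsilon)(\frac12+\varepsilon)<0.6$, with high probability
$$\|\hat x_{n_0}-\tilde x_{n_0}\|=O\big(C^{-0.6}(2+\delta)^{n_0}+\zeta(2+\delta)^{n_0-n_1}\big)\to0 .$$
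Let $\tilde\vartheta$ be the angle of $\tilde x_{n_0}$ modulo $1$ on this event, and an independent uniform angle otherwise.

**Part 3: equidistribution.** Condition on $\Xi_1',\Xi_2,\dots$ within that event. We claim that, as $g_0$ varies, $\tilde x_j$ lies on a graph $y=Y_j(\vartheta)$ over $\mathbb R$, with $\|Y_j'\|\le1$ and $\|Y_j''\|\le1$. For $j=1$, the function $Y_1$ is constant.

Given the claim for $j$, the function $E(\vartheta)=e(\vartheta,Y_j(\vartheta))$ satisfies $\|E'\|\le2\delta$ and $\|E''\|\le3\delta$. Write $E_1$ for its angular component and $E_2$ for the rest. The next angle is $G(\vartheta)=2\vartheta+E_1(\vartheta)+\text{const}$, so
$$G'\ge2-2\delta\ge1.95,\qquad|G''|\le3\delta .$$
Differentiating $Y_{j+1}\circ G=E_2+\text{const}$ twice gives $\|Y_{j+1}'\|\le2\delta$ and $\|Y_{j+1}''\|\le6\delta$. This proves the claim.

Let $p_j$ be the conditional density of the lifted angle of $\tilde x_j$. From $p_{j+1}\circ G=p_j/G'$, we obtain the Lasota–Yorke inequality
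$$\int|p_{j+1}'|=\int\big|(p_j/G')'\big|\le\frac1{2-2\delta}\int|p_j'|+\delta .$$
The Gaussian density $p_1$ has $\int|p_1'|\le\sqrt C/s$. Using (17) and $(1-\varepsilon)(\frac12+\varepsilon)>\frac12$, we get for large $C$
$$\int|p_{n_0}'|\le\frac{\sqrt C}{s\,(2-2\delta)^{n_0-1}}+2.1\,\delta\le3\delta .$$
Finally, $\big|\sum_{i\in\mathbb Z}p_{n_0}(\vartheta+i)-1\big|\le\int|p_{n_0}'|$ for every $\vartheta$. The density of $\tilde\vartheta$ is therefore within $3\delta$ of $1$, conditionally and hence also unconditionally. □

### 2.3 Proof of Lemma 2.3

Each channel will estimate the kernel from many independent pixels of its own.

The first layer copies the image, adds one pixel $0$ that reads nothing, and has bias variance $1$. Its NNGP kernel is $K'=J+(0\oplus V(K))$. Choose vectors $b_0=e_0,b_1,\dots,b_A$ such that the matrices $b_a^{\otimes2}$ span the symmetric matrices, and put
$$y_a(K)=b_a^{\mathsf T}V(K')b_a .$$
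The map $V$ is injective, because it preserves the diagonal and $f$ is strictly increasing. So $y$ is continuous and injective, and $y_0=1$. In particular, $y(\mathcal S)$ meets each ray from the origin at most once. By Tietze's theorem on the simplex, we can write $\Psi=\bar\Psi\circ y$, where $\bar\Psi$ is continuous on $[0,\infty)^{A+1}$ and homogeneous of degree $1/2$.

Let $g=(g_{a,i})$, for $0\le a\le A$ and $1\le i\le N$, have independent coordinates $g_{a,i}\sim\mathcal N(0,y_a)$. Define
$$G(g)=\bar\Psi\Big(\Big(\frac1N\sum_{i=1}^Ng_{a,i}^2\Big)_a\Big).$$
By the law of large numbers and homogeneity, $G(g)\to\bar\Psi(y)$ in $L^2$ as $N\to\infty$, uniformly for $y$ in bounded sets. Fix a large $N$.

The function $G$ is continuous, even and homogeneous of degree one. Finite linear combinations of the functions $|\langle u,\cdot\rangle|$ are uniformly dense among the even continuous functions on a sphere. This is the dual form of the injectivity of the cosine transform on even signed measures (Schneider, 2014, Section 3.5). Since $\sqrt2\,|t|=\phi(t)+\phi(-t)$, for each $\eta'>0$ there are matrices $U$ and $H$ with
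$$\|H\phi(Ug)-G(g)\|\le\eta'\|g\|\qquad\text{for all }g .$$
We add to $U$ a row that selects $g_{0,1}$.

The second layer has no bias and uses the matrices $B_{a,i}=Ue_{a,i}b_a^{\mathsf T}$. In the NNGP its channels have the law of $Ug$. For $N$ large and then $\eta'$ small, the mean square error is therefore at most $\eta/2$.

At finite $C$, the channels have the same conditional law with $y$ replaced by its empirical version. By (5) and continuity, this converges to $y(K)$ in probability, uniformly in $K\in\mathcal S$, and it has bounded second moments. The conditional mean square error is continuous in $y$ and grows at most linearly. So the error is at most $\eta$ for all large $C$.

Finally, the pixel $g_{0,1}$ reads only pixel $0$ of the first layer, which is a pure bias. It therefore does not depend on the input, and its NNGP variance is $y_0=1$. □

## Conclusion

For ReLU CNNs with correlated weights and finitely many layer types, depth $o(\log C)$ always leads to the Gaussian limit, and in general this range cannot be extended. The exponential dependence on depth in the bound of Alesma (2026) is necessary, even arbitrarily close to He initialization. At depth of order $\log C$, the kernel of an infinitely wide network can be random with essentially any law, and the NNGP places no restriction on that law.

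The results have the following limitations, each of which suggests further work.

1. The construction is not quantitative. The image size and the block length may be very large. We do not claim that typical filter covariances are chaotic.
2. In Theorem 2.1, the non-Gaussian behaviour lies in small spatial variations of the output. Its size in $\mathcal W_2$ is a positive constant that may be small. Theorem 2.2 makes it macroscopic, at the price of seven layers whose patches may exceed the unpadded input.
3. We use one-dimensional filters, circular padding and a prime number of pixels. Zero padding and square filters are not treated.
4. The correlations take both signs. The proof does not apply to the positive covariances $\exp(-\|p-p'\|/l)$ of Garriga-Alonso and van der Wilk (2021).
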